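\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Plotkin bounds for quantum codes with minimal entanglement
assistance and the effect of a small excess}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entanglement-assisted (EA) qubit codes of large relative distance,
without assuming any stabilizer or codeword stabilized structure. A code of
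length $n$, size $M$, and distance $d\ge n/2+1$ is known to need at least
$\log M$ ebits. We prove that a code with $n\ge7$ and $M\ge3$ that uses exactly
$\log M$ ebits has $d\le 47n/72$. In contrast, for every $\delta<2/3$ and
$\eta>0$, there are codes of positive rate and relative distance $\delta$ that
use a maximally entangled state of at most $\eta n$ ebits. Hence, for
$47/72<\delta<2/3$, an arbitrarily small rate of excess entanglement raises the
largest code size from at most two to an exponential in $n$. The same jump
occurs for classical messages: without assistance, $n$ qubits carry at most
eight messages at these distances, however entangled the codewords are. We also
give a Plotkin bound for qudit states that is tight for $2q$ messages in local
dimension $q$. The exact threshold for qubit codes with minimal entanglement is
not determined; it lies between $1/2$ and $47/72$.
\end{abstract}

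\section{Introduction}

Entanglement shared between a sender and a receiver allows a quantum code to
reach distances that no-cloning would otherwise forbid \cite{Bow02,BDH06}. An
$((n,M,d;c))$ entanglement-assisted (EA) code encodes an $M$-dimensional system
into $n$ qubits, consumes $c$ ebits, and corrects any $d-1$ erasures. A basic
problem is to find out how much entanglement a given distance requires.

Most upper bounds for EA codes come from convex optimization. Lai and Ashikhmin
derived linear programming bounds for general EA codes \cite{LA18}. Lai, Tseng,
and Yu added semidefinite constraints for the subclass of codeword stabilized
(CWS) codes \cite{LTY23}. Semidefinite bounds for general unassisted codes are
given in \cite{MH26}, and EA codes outside the CWS class in \cite{DN26}. A
feature of the table in \cite{LTY23} is that, at large distances, the linear
program usually returns the value $M\le 2^c$, and in a band of distances the
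semidefinite program does too. This value has a general explanation. Grassl,
Huber, and Winter proved that every EA code with $d-1\ge n/2$ satisfies
$c\ge\log M$ \cite[Corollary~9]{GHW22}. We say that a code has \emph{minimal
entanglement} if $c=\log M$, and we call $c-\log M$ its \emph{excess}.

Grassl obtained codes with minimal entanglement by teleportation, protecting the
$M^2$ measurement outcomes with a binary code \cite{Gra21}. By the Plotkin bound
\cite{Plo60}, these codes have bounded size once the relative distance exceeds
$1/2$ by a constant. Superdense coding on $\eta n$ of the qubits, as in
\cite{PG23}, moves this limit only to $1/2+\eta/4$. Neither statement restricts
codes that store the outcomes in entangled states. The Plotkin bound for EA
stabilizer codes in \cite{LBW10} does not depend on $c$ and allows every
relative distance below $3/4$.

In this paper, we show that the attainable relative distance is discontinuous at
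zero excess. For $n\ge7$ and $M\ge3$, every code with minimal entanglement has
$d\le47n/72$. With any positive entanglement rate, there are codes of positive
rate at every relative distance below $2/3=48/72$. The first statement holds for
all codes, so the gap cannot be closed by any nonadditive construction.

The upper bound has two steps. We first prove that, for $d\ge(n+3)/2$, a code
with minimal entanglement exists if and only if $M^2$ classical messages can be
stored in $n$ unassisted qubits at distance $d$. We then bound the distances
among arbitrary pure states. For this we contract several states with a
permutation at each site, as in Rains's polynomial invariants \cite{Rai00}.
Because the antisymmetrizer on three qubits vanishes, any three states contain a
pair at distance at most $2n/3$. This constant would not give a separation. We
improve it by showing that the sum of the $3$-cycles along the lines of the
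affine plane of order three is positive semidefinite on nine qubits.

The codes with a small entanglement rate are built from Dicke states. We
partition a set of basis states into parts with equal moments, an idea of Knill,
Laflamme, and Viola \cite{KLV00} that was applied to Dicke states in
\cite{AAB25}. We use sunflowers instead of convex geometry, which keeps the
shared state maximally entangled.

The rest of the paper proceeds as follows. Section~\ref{sec:pre} fixes the
definitions and the two external results that we need. Section~\ref{sec:min}
characterizes codes with minimal entanglement. Section~\ref{sec:plotkin} proves
the Plotkin bounds for quantum states, and Section~\ref{sec:con} gives the
construction. These are combined in Section~\ref{sec:app}. We conclude in
Section~\ref{sec:end}.

\section{Preliminaries}\label{sec:pre}

\subsection{Entanglement-assisted quantum codes}

Logarithms are binary unless written $\ln$. The system $A$ consists of the $n$
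transmitted qubits, and $B=\C^D$ is the noiseless system of the receiver. We put
$c=\log D$ and, as in \cite{GHW22}, do not require $c$ to be an integer.

\begin{definition}\cite{LA18}\label{def:EA}
An $((n,M,d;c))$ \emph{EA quantum code} is an $M$-dimensional subspace
$\cQ\subset A\otimes B$, with projector $P$, such that
\begin{enumerate}
\item $\Tr_A\ket{v}\bra{v}=I/D$ for every unit vector $\ket v\in\cQ$;
\item $P(\alpha\otimes I)P$ is a multiple of $P$ for every Pauli operator
$\alpha$ on $A$ of weight less than $d$.
\end{enumerate}
\end{definition}

Thus $d$ is a lower bound on the minimum distance, and degenerate codes are
allowed.

\subsection{Classical messages and teleportation}

The \emph{distance} $d(\psi,\phi)$ between two pure states of $n$ qudits is the
least number of sites on which an operator $E$ with $\bra\phi E\ket\psi\ne0$ can
be supported. It is symmetric, and it equals the Hamming distance on
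computational basis states.

\begin{definition}
An $(n,K,d;c)$ \emph{message code} is a list of $K$ unit vectors
$\ket{\Phi_a}\in A\otimes B$, each with marginal $I/D$ on $B$, such that
$\bra{\Phi_b}\alpha\otimes I\ket{\Phi_a}=0$ whenever $a\neq b$ and $\alpha$ has
weight less than $d$.
\end{definition}

For $c=0$, a message code is a set of $K$ states with pairwise distances at
least $d$. Mixed codewords give nothing more in this case, since each can be
replaced by a vector in its support.

\begin{lemma}\label{lem:tele}
An $(n,M^2,d;0)$ message code gives an $((n,M,d;\log M))$ code. An
$(n,4^k,d;c)$ message code gives an $((n+2k,2^k,d;c+k))$ code.
\end{lemma}

\begin{proof}
This is the scheme of \cite{Gra21}. Let $W_1,\dots,W_{M^2}$ be the Weyl
operators on $\C^M$, with $M=2^k$ in the second case. Encode $\ket\xi$ as
\[
\frac1M\sum_a\ket{\Phi_a}\otimes W_a\ket\xi
\qquad\text{or}\qquad
\frac1M\sum_a\ket{\Phi_a}\otimes\ket a\otimes W_a\ket\xi,
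\]
respectively. The receiver holds the last factor, and $\ket a$ occupies $2k$
further transmitted qubits. Tracing out the transmitted qubits removes the terms
with $a\ne b$, and the Weyl average of $\ket\xi\bra\xi$ is $I/M$. This gives
condition 1). In a matrix element of an error of weight less than $d$, the terms
with $a\ne b$ vanish and the others are proportional to
$\langle\xi'|\xi\rangle$. This gives condition 2).
\end{proof}

\subsection{Markov states and sunflowers}

We write $H$ for von Neumann entropy and $I(\,\cdot:\cdot\,)$ for mutual
information.

\begin{theorem}\cite{HJPW04}\label{thm:markov}
If a finite-dimensional state $\rho_{FXY}$ has $I(F:Y|X)=0$, then there is a
decomposition $X=\bigoplus_\mu L_\mu\otimes R_\mu$ with
$\rho_{FXY}=\bigoplus_\mu p_\mu\,\rho_{FL_\mu}\otimes\rho_{R_\mu Y}$.
\end{theorem}

\begin{theorem}\cite{ALWZ21,BCW21}\label{thm:sun}
There is an absolute constant $C_0$ such that, for $K,t\ge2$, every family of at
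least $(C_0K\log t)^t$ distinct $t$-element sets contains $K$ sets whose
pairwise intersections are all equal.
\end{theorem}

\section{EA codes with minimal entanglement}\label{sec:min}

In this section, we prove a converse to the first part of Lemma~\ref{lem:tele}.
Let $\cQ$ be an $((n,M,d;\log M))$ code with $M\ge2$ and $d\ge(n+3)/2$. Put
$t=n-d+1$, so that $n\ge2t+1$. Choose an orthonormal basis $\{\ket{v_r}\}$ of
$\cQ$ and a reference system $R$, and let
\[
\ket\Theta=M^{-1/2}\sum_r\ket r_R\ket{v_r}_{AB},\qquad F=RB.
\]
All marginals below are those of $\ket\Theta$. By condition 1) and polarization,
$\rho_F$ is maximally mixed and has rank $M^2$.

\begin{lemma}\label{lem:ent}
If $J\subset\{1,\dots,n\}$ and $t\le|J|\le n-t$, then $H(F|J)=0$.
\end{lemma}

\begin{proof}
Suppose that $|J|\ge t$. Its complement $J^c$ has at most $d-1$ sites, so
condition 2) gives $I(R:J^c)=0$. By purity, $I(R:JB)=2\log M$. Since
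$I(R:B)=0$,
\[
I(F:J)\ge I(R:J|B)=2\log M=H(F).
\]
Hence $H(F|J)\le0$. If also $|J^c|\ge t$, then $H(F|J)=-H(F|J^c)\ge0$.
\end{proof}

The next lemma is a no-broadcasting argument in the spirit of \cite{BCFJS96}.

\begin{lemma}\label{lem:cl}
If $|J|=t$, then $\rho_{FJ}=\sum_j\tau_j\otimes\sigma_j$, where the $\tau_j$ are
distinct pure states and the $\sigma_j\ge0$ are nonzero with mutually orthogonal
supports.
\end{lemma}

\begin{proof}
For an operator $x$ on $F$ and any set of sites $X$, define
\[
\gamma_X(x)=\Tr_F[(x\otimes I)\rho_{FX}]\,\rho_X^{-1},
\]
with the inverse taken on the support. This operator preserves the support of
$\rho_X$.

Let $J^+$ be obtained by adding one site to $J$. By Lemma~\ref{lem:ent},
$I(F:J^+\setminus J\,|\,J)=0$. The decomposition in Theorem~\ref{thm:markov}
then gives
\[
\Tr_F[(x\otimes I)\rho_{FJ^+}]=\gamma_J(x)\rho_{J^+}.
\]
So $\gamma_J(x)$ and $\gamma_{J^+}(x)$ agree on the support of $\rho_{J^+}$.
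They preserve this support, so their products agree there as well. Any two
$t$-sets are connected by adding and deleting single sites. It follows that the
vectors $\gamma_J(x)\ket\Theta$ and $\gamma_J(x)\gamma_J(y)\ket\Theta$ do not
depend on the $t$-set $J$. For a $t$-set $J'$ disjoint from $J$, we obtain
\[
\gamma_J(x)\gamma_J(y)\ket\Theta
=\gamma_J(x)\gamma_{J'}(y)\ket\Theta
=\gamma_{J'}(y)\gamma_{J'}(x)\ket\Theta
=\gamma_J(y)\gamma_J(x)\ket\Theta .
\]
Therefore, the operators $\gamma_J(x)$ commute on the support of $\rho_J$.

On that support, the map
\[
\beta(x)=\rho_J^{-1/2}\gamma_J(x)\rho_J^{1/2}
=\rho_J^{-1/2}\Tr_F[(x\otimes I)\rho_{FJ}]\rho_J^{-1/2}
\]
is positive and unital, and its values commute. Thus
$\beta(x)=\sum_j\Tr(x\tau_j)\ket{e_j}\bra{e_j}$ for an orthonormal basis
$\{\ket{e_j}\}$ and states $\tau_j$. This says that
$\rho_{FJ}=\sum_j\tau_j\otimes\sigma_j$ with
$\sigma_j=\rho_J^{1/2}\ket{e_j}\bra{e_j}\rho_J^{1/2}$. We merge the terms with
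equal $\tau_j$.

Put $\rho=\rho_{FJ}$ and
$Y=I\otimes\rho_J-\rho=\sum_j(I-\tau_j)\otimes\sigma_j\ge0$. By
Lemma~\ref{lem:ent},
\[
0=\Tr\rho\,[\ln(\rho+Y)-\ln\rho]
=\int_0^\infty\Tr\rho\,[(\rho+s)^{-1}-(\rho+Y+s)^{-1}]\,ds .
\]
The integrand is continuous and nonnegative, so it is zero. Multiplying it by
$s^2$ and letting $s\to\infty$ gives
\[
0=\Tr\rho Y=\sum_{j,k}\bigl(1-\Tr\tau_j\tau_k\bigr)\Tr\sigma_j\sigma_k .
\]
All terms are nonnegative. Those with $j=k$ show that $\tau_j$ is pure. Those
with $j\ne k$ show that $\sigma_j\sigma_k=0$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $M\ge2$ and $d\ge(n+3)/2$. An $((n,M,d;\log M))$ code exists if and only if
there are $M^2$ states of $n$ qubits with pairwise distances at least $d$.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{lem:tele}. For the other, let $|J|=t$ and let $\tau$
be a pure state of $F$. Define $\Pi_{J,\tau}$ to be the support projector of
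$\sigma_j$ if $\tau=\tau_j$ in Lemma~\ref{lem:cl}, and zero otherwise. Then
$\ket\Theta=\sum_\tau\Pi_{J,\tau}\ket\Theta$, and $\Pi_{J,\tau}\ket\Theta$ lies
in $\ket\tau\otimes A$.

If $J$ and $J'$ are disjoint and $\tau\ne\tau'$, then
$\Pi_{J,\tau}\Pi_{J',\tau'}\ket\Theta$ lies in both $\ket\tau\otimes A$ and
$\ket{\tau'}\otimes A$, so it is zero. Hence
\[
\Pi_{J,\tau}\ket\Theta=\Pi_{J,\tau}\Pi_{J',\tau}\ket\Theta
=\Pi_{J',\tau}\ket\Theta .
\]
Since $n\ge2t+1$, two $t$-sets that differ in one site are both disjoint from a
third. So $\Pi_{J,\tau}\ket\Theta=\ket\tau\ket{\psi_\tau}$ with $\ket{\psi_\tau}$
independent of $J$. At least $M^2$ of these vectors are nonzero, because
$\rho_F$ has rank $M^2$.

An operator $E$ on at most $d-1$ sites acts trivially on some $t$-set $J$, and
then commutes with every $\Pi_{J,\tau}$. Therefore
$\bra{\psi_{\tau'}}E\ket{\psi_\tau}=0$ for $\tau\ne\tau'$.
\end{proof}

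\begin{remark}\label{rem:q}
The proof does not use the dimension of the sites. Theorem~\ref{thm:equiv} holds
for qudits when the errors in Definition~\ref{def:EA} are all operators on fewer
than $d$ sites.
\end{remark}

\section{Plotkin bounds for quantum states}\label{sec:plotkin}

\subsection{Wires}

Let $\psi_1,\dots,\psi_K$ be states of $n$ qudits of dimension $q$, and put
$\ket\Psi=\ket{\psi_1}\otimes\cdots\otimes\ket{\psi_K}$. For operators
$A_1,\dots,A_n$ on $(\C^q)^{\otimes K}$, define
\[
\cN(A_1,\dots,A_n)=\bra\Psi A_1\otimes\cdots\otimes A_n\ket\Psi ,
\]
where $A_i$ acts on the $i$th qudits of the $K$ states. This expression is
linear in each $A_i$.

\begin{definition}
For $a\ne b$, an operator $T$ on $(\C^q)^{\otimes K}$ has a \emph{wire}
$a\to b$ if
\[
\bra{w_1\otimes\cdots\otimes w_K}T\ket{u_1\otimes\cdots\otimes u_K}
=\langle w_b|u_a\rangle\,f ,
\]
where $f$ does not depend on $u_a$ or $w_b$.
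\end{definition}

A permutation $\pi$ of the factors has a wire $a\to\pi(a)$ for every point $a$
that it moves.

\begin{lemma}\label{lem:wire}
If $\cN(A_1,\dots,A_n)\ne0$ and $s$ of the $A_i$ have a wire $a\to b$, then
$d(\psi_a,\psi_b)\le n-s$.
\end{lemma}

\begin{proof}
Contract $A_1\otimes\cdots\otimes A_n$ with all kets except $\ket{\psi_a}$ and
all bras except $\bra{\psi_b}$. The result is an operator $E$ on $n$ qudits with
$\bra{\psi_b}E\ket{\psi_a}\ne0$. It acts as the identity on the $s$ sites that
have the wire.
\end{proof}

\subsection{Nine states of qubits}

Now let $q=2$, and write $S_{ab}$ for the swap of factors $a$ and $b$. For a
triple $L=\{a,b,c\}$, let $\Gamma_L$ be one of its two cyclic permutations. The
antisymmetrizer on three qubits is zero, that is,
\begin{equation}\label{eq:anti}
I=S_{ab}+S_{bc}+S_{ac}-\Gamma_L-\Gamma_L^{-1}.
\end{equation}
Each term on the right has at least two wires. We need this property to survive
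when one of the three qubits is disturbed.

\begin{lemma}\label{lem:two}
Every operator on three qubits that acts on only one of them is a linear
combination of operators with at least two wires.
\end{lemma}

\begin{proof}
Write $\equiv$ for equality modulo the span of the operators with at least two
wires. By \eqref{eq:anti}, $I\equiv0$. It remains to treat a traceless
$2\times2$ matrix $X$. Let $X_a$ denote its action on qubit $a$, and let
$\Gamma=\Gamma_{\{1,2,3\}}$.

The operator $S_{23}X_1=X_1S_{23}$ has the wires $2\to3$ and $3\to2$. Each of
$\Gamma^{\pm1}X_1$ and $X_1\Gamma^{\pm1}$ keeps two of the three wires of the
cycle. Multiplying \eqref{eq:anti} by $X_1$ on the right and on the left
therefore gives
\[
X_1\equiv S_{12}X_1+S_{13}X_1,\qquad X_1\equiv S_{12}X_2+S_{13}X_3 .
\]
Since $X$ is traceless, the range of $X_a+X_b$ lies in the symmetric subspace of
qubits $a$ and $b$. Thus $S_{ab}(X_a+X_b)=X_a+X_b$. Adding the two congruences,
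we get $2X_1\equiv2X_1+X_2+X_3$, or $X_2+X_3\equiv0$. By symmetry,
$X_1+X_2\equiv X_1+X_3\equiv0$. Hence $X_1\equiv X_2\equiv X_3\equiv0$.
\end{proof}

Identify $\{1,\dots,9\}$ with the affine plane over $\mathbb F_3$. It has twelve
lines of three points. Every pair of points lies on exactly one line, so two
lines share at most one point. Define
\[
\Omega=\sum_{\text{lines }L}\bigl(\Gamma_L+\Gamma_L^{-1}\bigr).
\]

\begin{lemma}\label{lem:pos}
For any nine states of $n$ qubits, $\cN(\Omega,\dots,\Omega)>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:anti}, $\Omega=\sum_{a<b}S_{ab}-12I$. On the subspace of total spin
$j$ of nine qubits, $\sum_{a<b}S_{ab}$ equals $j(j+1)+45/4$. So $\Omega$ has the
eigenvalues
\[
j(j+1)-\tfrac34,\qquad j=\tfrac12,\tfrac32,\dots,\tfrac92 .
\]
They are nonnegative, and the last is $24$. Hence $\Omega\ge24\Pi$, where $\Pi$
projects onto the symmetric subspace, and
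$\Omega^{\otimes n}\ge24^n\Pi^{\otimes n}$.

A product of nine nonzero polynomials is nonzero, so there is a product state
$\ket z=\ket{z_1}\otimes\cdots\otimes\ket{z_n}$ with
$\langle z|\psi_a\rangle\ne0$ for all $a$. The vector $\ket z^{\otimes9}$ lies
in the range of $\Pi^{\otimes n}$. Therefore
$\cN(\Omega,\dots,\Omega)\ge24^n\prod_a|\langle z|\psi_a\rangle|^2>0$.
\end{proof}

\begin{theorem}(Plotkin bound for qubit states)\label{thm:nine}
Any nine states $\psi_1,\dots,\psi_9$ of $n$ qubits satisfy
\[
\sum_{a<b}d(\psi_a,\psi_b)\le\frac{47n}{2}.
\]
In particular, two of them are at distance at most $47n/72$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pos} and linearity, there are lines $L_1,\dots,L_n$ and signs
such that
\begin{equation}\label{eq:net}
\cN\bigl(\Gamma_{L_1}^{\pm1},\dots,\Gamma_{L_n}^{\pm1}\bigr)\ne0 .
\end{equation}
Fix a line $L$, and let $n_L$ be the number of sites $i$ with $L_i=L$.

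If $L_i\ne L$, then $\Gamma_{L_i}^{\pm1}$ acts on at most one of the three qubits
indexed by $L$. It is a sum of terms $X\otimes Y$, where $X$ acts on those three
qubits through a single one of them, and $Y$ acts on the other six. By
Lemma~\ref{lem:two}, we may rewrite the sum so that every $X$ has at least two
wires within $L$. Substitute these expansions into \eqref{eq:net} and select a
nonzero term.

In this term, $n_L$ sites have three wires within $L$, and the other sites have
at least two. The total is at least $2n+n_L$. By Lemma~\ref{lem:wire}, a wire
$a\to b$ occurs at no more than $n-d(\psi_a,\psi_b)$ sites. Each unordered pair
has two orientations, so
\[
2\sum_{\{a,b\}\subset L}\bigl(n-d(\psi_a,\psi_b)\bigr)\ge2n+n_L .
\]
Now sum over the twelve lines. Each of the $36$ pairs occurs once, and
$\sum_Ln_L=n$. We obtain $72n-2\sum_{a<b}d(\psi_a,\psi_b)\ge25n$.
\end{proof}

\subsection{Qudit states}

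In any local dimension, a determinant takes the place of \eqref{eq:anti}.

\begin{theorem}\label{thm:q}
Any $K>q$ states of $n$ qudits of dimension $q$ satisfy
\[
\sum_{a<b}\bigl(n-d(\psi_a,\psi_b)\bigr)\ge(K-q)n .
\]
In particular, any $2q$ states contain a pair at distance at most
$\bigl(1-\frac1{2q-1}\bigr)n$. This value is attained when $2q-1$ divides $n$.
\end{theorem}

\begin{proof}
For vectors $u_a,w_b\in\C^q$, the $K\times K$ matrix
$G_{ab}=\langle w_b|u_a\rangle$ has rank at most $q$. Let $U$ be its strictly
upper triangular part. Then $\prod_aG_{aa}=\det(G-U)$. Expand this determinant
by taking each row from either $G$ or $-U$. The terms with more than $q$ rows
from $G$ vanish. Thus $\prod_aG_{aa}$ is a fixed linear combination of monomials
$\prod_aG_{a,\pi(a)}$ in which $\pi(a)>a$ for at least $K-q$ indices $a$.

Since product vectors span $(\C^q)^{\otimes K}$, the identity operator is the
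same combination of the permutations $\pi$. Substitute it into
$\cN(I,\dots,I)=1$ and select a nonzero term. This term has at least $(K-q)n$
wires $a\to b$ with $a<b$, and Lemma~\ref{lem:wire} gives the inequality.

For tightness, partition the complete graph on $2q$ vertices into $2q-1$ perfect
matchings. Each matching gives a coordinate whose $q$ symbols are its edges. The
resulting $2q$ words agree pairwise in exactly one coordinate, and they can be
repeated.
\end{proof}

\section{Codes with a small entanglement rate}\label{sec:con}

In this section, we show that a small entanglement rate suffices to exceed the
bound of Theorem~\ref{thm:nine}. Fix a block length $m$ and put $\ell=m+1$. For
$0\le x\le m$, the Dicke state $\ket{D_x}$ is the normalized sum of the $m$-bit
strings of weight $x$. For $x,y,z,z'\in\{0,\dots,m\}$, define
\[
f_{z,z'}(x,y)=\mathbf 1[\,y-x=z'-z\,]\;
\frac{\binom{m-|y-x|}{\min(x,y)}}{\sqrt{\binom mx\binom my}}\;
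\min(x,y)^{\min(z,z')},
\]
with $0^0=1$.

\begin{lemma}\label{lem:dicke}
If $\alpha$ is a Pauli operator of weight $w$ on $m$ qubits, then the function
$(x,y)\mapsto\bra{D_y}\alpha\ket{D_x}$ is a linear combination of the $f_{z,z'}$
with $\max(z,z')\le w$.
\end{lemma}

\begin{proof}
The operator $\alpha$ is a combination of tensor products with $a$ factors
$\ket1\bra0$, $b$ factors $\ket0\bra1$, and $e$ factors $\ket1\bra1$, where
$a+b+e\le w$ and the other factors are identities. Let $h=a-b$. By taking
adjoints, we may assume $h\ge0$. The matrix element vanishes unless $y=x+h$. In
that case it equals $\bigl[\binom mx\binom my\bigr]^{-1/2}$ times
\[
\binom{m-h-2b-e}{x-b-e}
=\binom{m-h}{x}\frac{(x)_{b+e}\,(m-h-x)_b}{(m-h)_{2b+e}},
\]
where $(x)_j$ is a falling factorial. The last fraction is a polynomial in $x$
of degree $2b+e\le w-h$. Its monomial $x^j$ corresponds to $f_{j,j+h}$.
\end{proof}

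\begin{theorem}\label{thm:constr}
Fix $m\ge1$ and $0<\epsilon<2/3$. For all sufficiently large $N$ and all
integers $2\le K\le e^{\epsilon^2N/2}$, there is an $(mN,K,d;c)$ message code
with
\[
d=\bigl\lceil(\tfrac23-\epsilon)mN\bigr\rceil,\qquad c\le N\log(m+1).
\]
\end{theorem}

\begin{proof}
Identify $\{0,\dots,m\}$ with $\Z_\ell$, and write $\oplus$ for addition in
$\Z_\ell^N$. For vectors $x,y,z,z'\in\Z_\ell^N$, put
\[
\ket{D_x}=\bigotimes_i\ket{D_{x_i}},\qquad
f_{z,z'}(x,y)=\prod_if_{z_i,z_i'}(x_i,y_i),\qquad
\lambda(z,z')=\sum_i\max(z_i,z_i').
\]
By Lemma~\ref{lem:dicke}, the matrix elements of an error of weight less than
$d$ are a combination of the $f_{z,z'}$ with $\lambda(z,z')<d$.

\emph{Step 1: choosing shifts.} For $s_1,\dots,s_K\in\Z_\ell^N$, consider the
functions
\begin{equation}\label{eq:fun}
u\mapsto f_{z,z'}(u\oplus s_a,u\oplus s_b),\qquad a<b,\quad\lambda(z,z')<d .
\end{equation}
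Such a function is zero unless $z'-z\equiv s_b-s_a\pmod\ell$, that is, unless
$(z,z')=(v\oplus s_a,v\oplus s_b)$ for some $v$. Choose the $s_a$ independently
and uniformly. For fixed $v$, the $2N$ entries of this pair are independent and
uniform. The maximum of two such entries has mean
\[
\frac{m(4m+5)}{6(m+1)}\ge\frac{2m}3 .
\]
By Hoeffding's inequality, $\lambda<d$ has probability at most
$e^{-2\epsilon^2N}$. We can therefore fix shifts for which the number $r$ of
nonzero functions in \eqref{eq:fun} satisfies
$r\le K^2e^{-2\epsilon^2N}\ell^N$.

\emph{Step 2: parts with equal sums.} A value of a function in \eqref{eq:fun} is
a product of $N$ numbers from a fixed set of size at most $\ell^4$. So the
function takes at most $V=(N+1)^{\ell^4}$ values, and its sums over subsets of
$\Z_\ell^N$ take at most $(\ell^N+1)^V$ values. Let
$t=\lfloor\ell^N/(KN^2)\rfloor$. Since $K^3\le e^{3\epsilon^2N/2}$, for large
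$N$ we have $t\ge2$ and
\[
rV\log(\ell^N+1)\le t .
\]
The vector of all $r$ sums thus takes at most $2^t$ values. There are at least
$(KN^2)^t$ subsets of size $t$, so at least $(KN^2/2)^t$ of them have the same
vector. For large $N$, this exceeds $(C_0K\log t)^t$. Apply
Theorem~\ref{thm:sun} and delete the common intersection. We obtain disjoint
nonempty sets $T_1,\dots,T_K$ such that each function in \eqref{eq:fun} has the
same sum on all of them.

\emph{Step 3: the codewords.} Let $T=\bigcup_jT_j$, $B=\C^T$, and
$\zeta=e^{2\pi\mathrm i/K}$. Define
\[
\ket{\Phi_a}=|T|^{-1/2}\sum_{j=1}^K\zeta^{aj}
\sum_{u\in T_j}\ket{D_{u\oplus s_a}}\otimes\ket u .
\]
For fixed $a$, the states $\ket{D_{u\oplus s_a}}$ are orthonormal. Hence the
marginal on $B$ is maximally mixed, and $c=\log|T|\le N\log\ell$. For $a<b$ and
$\alpha$ of weight less than $d$,
\[
\bra{\Phi_b}\alpha\otimes I\ket{\Phi_a}
=\frac1{|T|}\sum_{j=1}^K\zeta^{(a-b)j}
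\sum_{u\in T_j}\bra{D_{u\oplus s_b}}\alpha\ket{D_{u\oplus s_a}} .
\]
The inner sum does not depend on $j$, so the expression is zero. The case $a>b$
follows by conjugation.
\end{proof}

\section{Bounds and a threshold jump for EA codes}\label{sec:app}

We first transfer the bounds on states to quantum codes.

\begin{theorem}(Plotkin bound for minimal entanglement)\label{thm:main}
Every $((n,M,d;\log M))$ qubit code with $n\ge7$ and $M\ge3$ satisfies
$d\le47n/72$.
\end{theorem}

\begin{proof}
If $d\le(n+2)/2$, the bound follows from $n\ge7$. Otherwise $d\ge(n+3)/2$, and
Theorem~\ref{thm:equiv} gives $M^2\ge9$ states with pairwise distances at least
$d$. Apply Theorem~\ref{thm:nine}.
\end{proof}

\begin{example}
There is no $((9,4,6;2))$ code and no $((9,8,6;3))$ code. The table in
\cite{LTY23} leaves both possible, even among EA-CWS codes. The hypothesis
$M\ge3$ is needed: repeating the four even-weight words of length three and
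applying Lemma~\ref{lem:tele} gives $((3j,2,2j;1))$ codes for all $j$.
\end{example}

Remark~\ref{rem:q} and Theorem~\ref{thm:q} give the following bound for qudits.

\begin{corollary}
Every $((n,M,d;\log M))$ code on qudits of dimension $q$ with $M^2\ge2q$ and
$d\ge(n+3)/2$ satisfies $d\le\bigl(1-\frac1{2q-1}\bigr)n$.
\end{corollary}

We can now state the jump.

\begin{theorem}(Jump at zero excess)\label{thm:jump}
Let $47/72<\delta<2/3$ and $\eta>0$. There is $\kappa>0$ such that the following
hold for all sufficiently large $n$, with $d=\lceil\delta n\rceil$.
\begin{enumerate}
\item Every $((n,M,d;\log M))$ qubit code has $M\le2$, and every $(n,K,d;0)$
message code has $K\le8$.
\item There are an $((n,M,d;c))$ qubit code and an $(n,K,d;c')$ message code
with $M,K\ge2^{\kappa n}$ and $c,c'\le\eta n$.
\end{enumerate}
Part 2) holds for every $0<\delta<2/3$.
\end{theorem}

\begin{proof}
Part 1) follows from Theorems~\ref{thm:main} and~\ref{thm:nine}. For part 2),
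choose $\epsilon>0$ and then $m$ such that
\[
\Bigl(\frac23-\epsilon\Bigr)\frac m{m+2}>\delta,\qquad
\frac{\log(m+1)+1}{m}\le\eta .
\]
Let $N=\lfloor n/(m+2)\rfloor$ and $k=\lfloor\epsilon^2N/(4\ln2)\rfloor\le N$.
Theorem~\ref{thm:constr} gives a message code with $4^k$ messages, and
Lemma~\ref{lem:tele} turns it into a quantum code of size $2^k$. Both codes have
length at most $mN+2k\le n$ and use at most $N\log(m+1)+k\le\eta n$ ebits. For
large $n$, both have distance at least $d$. Appending qubits in the state
$\ket0$ brings the length to $n$. Finally, $k$ grows linearly with $n$.
\end{proof}

\section{Conclusions}\label{sec:end}

We have shown that minimal entanglement and an arbitrarily small entanglement
rate lead to different limits on the relative distance of exact qubit codes. For
$n\ge7$ and $M\ge3$, the first cannot exceed $47/72$, while the second permits
positive rate at every relative distance below $2/3$. The upper bound applies to
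all codes and involves nine codewords at a time.

We have not determined either threshold. Binary codes and teleportation give
positive rate with minimal entanglement for every $\delta<1/2$, so that
threshold lies in $[1/2,47/72]$. By Theorem~\ref{thm:equiv}, it equals $1/2$
exactly when entangled states cannot asymptotically beat the binary Plotkin
limit. We also give no upper bound for codes with positive excess, so we do not
know whether $2/3$ is optimal as the entanglement rate tends to zero.

The constant $47/72$ arises from the twelve lines of the affine plane. Other
positive semidefinite combinations of permutations may lower it. It would also
be interesting to know whether a similar jump occurs in every local dimension.

\end{document}
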